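# Escaping limit cycles on average: Polynomial-time stationarity for constrained nonconvex-nonconcave minimax problems with random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies constrained minimax problems and games in which an arbitrary Lipschitz nonlinearity of bounded width is coupled through a large matrix with i.i.d. entries. The class includes empirical minimax objectives, shallow generative adversarial networks and dense network games. Existing global guarantees rest on structural conditions such as the *weak Minty variational inequality* (MVI). We show that random data removes the need for any such condition. For every fixed $\varepsilon$, a single polynomial-time algorithm finds an $\varepsilon$-stationary point of any problem in the class with probability at least $1-\varepsilon$. The proof rests on a stochastic form of Brouwer's theorem: when the parameter of a fixed point problem follows a Brownian motion, a martingale of bounded volatility reaches a solution for a nearby parameter. A lower bound shows that the class contains games beyond the reach of the weak MVI guarantees.

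## 1 Introduction

Training a generative adversarial network (GAN) and computing an equilibrium of a large game both lead to constrained problems with a nonmonotone operator. On such problems learning dynamics can be attracted to limit cycles (Hsieh et al., 2021), and in high dimension they can be chaotic (Chan & Galla, 2026).

In the worst case the difficulty is intrinsic. Finding a stationary point of a smooth minimax problem on a box takes exponentially many queries, and it is PPAD-hard even for quadratic objectives (Bernasconi et al., 2026a;b).

A prominent response has been to limit the amount of nonmonotonicity. Diakonikolas et al. (2021) introduced the weak MVI, which has a parameter $\rho$. For $L$-Lipschitz operators, Pethick et al. (2022) showed that an extragradient-type scheme escapes limit cycles under constraints when $\rho>-1/(2L)$. Alacaoglu et al. (2024) reached $\rho>-1/L$. Even this range excludes the two-dimensional Forsaken game of Hsieh et al. (2021).

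The hard instances are carefully engineered. In many models, by contrast, the loss is a fixed function of a few variables, and the dimension enters through a data matrix. This raises the question of whether a stationary point can be found efficiently *for every loss* once the data is random. Related problems suggest that it cannot. Random systems of equations, for instance, have a phase in which solutions exist but a broad class of algorithms fails (Montanari & Subag, 2023).

**Contributions.** We answer the question affirmatively.

1. We give a polynomial-time algorithm for all problems built from a Lipschitz nonlinearity, rowwise constraints and an i.i.d. matrix (Theorem 4.1). There is no condition on the strength of the nonconvexity or of the coupling, and the entries need not be Gaussian.
2. We prove a lifting theorem for every continuous family of Brouwer problems, with dimension-free constants (Theorem 3.1). It shows that the topological argument for the existence of a solution also provides a random path to one.
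3. We exhibit a game in the class on which any method that only evaluates the operator needs a number of evaluations linear in the dimension (Theorem 4.3).

The main result concerns complexity rather than practice. The accuracy is a fixed constant in root mean square, and the algorithm solves semidefinite programs. Its running time has a very large prefactor that depends on $\varepsilon$.

**Related work.** Under the Minty condition, Anagnostides et al. (2025) obtain a running time polynomial in the dimension and $\log(1/\varepsilon)$. Without it, affine variational inequalities are tractable on the Euclidean ball but not on other $\ell_p$ balls (Anagnostides et al., 2026). Attias et al. (2025) give a smoothed analysis of homotopy methods.

For random vector fields, equilibria have been counted by Ben Arous et al. (2021), among others. The closest algorithmic results treat specific Gaussian fields on spheres. Huang & Sellke (2023b) construct approximate critical points, and Montanari & Subag (2023) solve random equations. We know of no published guarantee for arbitrary losses.

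Our algorithm belongs to the line of incremental methods for spin glasses (Subag, 2021; El Alaoui et al., 2021). It uses the uniform concentration idea of Huang & Sellke (2023a). Describing an algorithm by the drift and diffusion of its coordinates also appears in work of Huang, Sellke and Sun on random perceptrons. The control problem behind Theorem 3.1 is the representation of mean curvature flow due to Soner & Touzi (2003). We smooth its value function as in Krylov (2000). The deformation argument is in the spirit of Lazer & Solimini (1988) and White (1995).

## 2 Problem formulation and preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a list $u=(u_1,\dots,u_n)$, let
$$[u]_1=\tfrac1n\textstyle\sum_i|u_i|,\qquad [u]_2=\big(\tfrac1n\sum_i|u_i|^2\big)^{1/2}.$$
The unknown is $z\in\mathcal Z:=[-1,1]^{n\times k}$, with rows $z_i$. The width $k$ is fixed and $n$ is large. We consider the inclusion
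$$0\in Tz:=Az+Fz. \tag{2.1}$$

**Assumption I.** In problem (2.1):

1. $Az=A_0z_1\times\dots\times A_0z_n$, where $A_0$ is maximally monotone with domain in $[-1,1]^k$.
2. For some $L$-Lipschitz maps $\Phi:\mathbb R^{4k}\times\mathbb R^k\to\mathbb R^k$ and $\Psi:\mathbb R^{4k}\to\mathbb R^k$, and deterministic labels $\theta_i\in[-1,1]^k$,
$$(Fz)_i=\Phi\Big(y_i,\tfrac1n\textstyle\sum_j\Psi(y_j)\Big),\qquad y_i=\big(\theta_i,\,z_i,\,(Xz)_i,\,(X^\top z)_i\big).$$
3. The entries of $\sqrt n\,X\in\mathbb R^{n\times n}$ are i.i.d. Their law $\nu$ has mean zero and a finite fourth moment.

The algorithm receives $X$ and $\theta$. It can evaluate $F$, the resolvent $J_A=(\mathrm{id}+A)^{-1}$ and the distribution function of $\nu$. We count these evaluations, real arithmetic operations and scalar random samples.

Stationarity is measured by
$$\operatorname{res}(z):=[\,z-J_A(z-Fz)\,]_2 .$$
The feasible point $\bar z=J_A(z-Fz)$ then has an element $v\in T\bar z$ with $[v]_2\le(1+\operatorname{Lip}F)\operatorname{res}(z)$.

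**Example 1 (empirical minimax optimization).** Let $X_0\in\mathbb R^{m\times d}$ be a data matrix, let $n=m+d$, and let $\sqrt nX_0$ have i.i.d. entries of law $\nu$. Split the columns of $Z=(U,W)\in[-1,1]^{d\times r}$ between two players. Fix $\Theta\in[-1,1]^{d\times r}$ and $c_j\in[-1,1]^r$, and put $\bar Z=(\Theta,Z)$. Consider
$$\min_U\max_W\ \varphi(U,W):=\sum_{j=1}^m\ell\big(c_j,(X_0Z)_j,\tfrac1n\bar Z^\top\bar Z\big)+\sum_{i=1}^d\psi(\bar Z_i). \tag{2.2}$$
We only require that $\ell$ and $\psi$ have bounded Lipschitz gradients on the range of their arguments. With auxiliary variables, the first order conditions satisfy Assumption I (Appendix C).

**Example 2 ($n$-player games).** Player $i$ picks $z_i$ in a compact convex subset of $[-1,1]^k$. The gradient of her loss is a Lipschitz function of her type $\theta_i$, her action and the aggregate $(Xz)_i$. If each loss is convex in the player's own action, the solutions of (2.1) are the Nash equilibria.

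## 3 Lifting Brownian motion to the solution set

A natural plan is to reveal the data gradually and follow a solution. A branch of solutions can end at a fold, however, and its speed can be unbounded. The next theorem avoids both obstacles by asking only that the *endpoint* be a solution.

**Theorem 3.1.** *Let $\mathcal C\subset\mathbb R^N$ be nonempty, compact and convex, with diameter $D$. Let $M\ge2$, and let $\mathcal T:\mathbb R^M\times\mathbb R^N\to\mathcal C$ be continuous. For every $\eta>0$, some filtered probability space carries a standard Brownian motion $(g_t)_{t\le1}$ in $\mathbb R^M$, a continuous martingale $(z_t)_{t\le1}$ in $\mathcal C$ and a random vector $\tilde g$ such that:*

1. *$z_0$ is deterministic and $d\langle z\rangle_t\preceq\eta^{-2}I\,dt$;*
2. *$z_1=\mathcal T(\tilde g,z_1)$ almost surely;*
3. *$\mathbb E|\tilde g-g_1|^2\le1+\eta^2D^2$.*

The proof is in Appendix B.1. It steers a diffusion of rank $M-1$ toward the set of pairs $(g,z)$ with $z=\mathcal T(g,z)$. If this failed from every starting point $(0,z)$, the value function would let us deform the plane $\{g=0\}$ off that set. This would contradict Brouwer's theorem.

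We apply the theorem with $g$ encoding the $n^2$ entries of $\sqrt nX$ and with $D=O(\sqrt n)$. The last claim then says that $X$ is perturbed by only $O(\eta)$.

## 4 Tracking the martingale in polynomial time

**Theorem 4.1.** *Fix $k$, $L$, $\nu$ and $\varepsilon>0$. There are parameters for Algorithm 1 and constants $C,n_0$ with the following property. For every $n\ge n_0$ and every problem satisfying Assumption I, the algorithm returns $z\in\mathcal Z$ with*
$$\mathbb P\big(\operatorname{res}(z)\le\varepsilon\big)\ge1-\varepsilon .$$
*It uses at most $Cn^{O(1)}$ operations, where the exponent is an absolute constant.*

The martingale of Theorem 3.1 is not efficiently computable. The residual, however, depends only on the empirical distribution of the rows $y_i$. It therefore suffices to reproduce the evolution of that distribution.

**Revealing the matrix.** Let $\chi^0$ be the nondecreasing map that sends $\mathcal N(0,1)$ to $\nu$. Approximate it in Gaussian $L^2$ by a smooth function $\chi$ of Gaussian mean zero that is constant outside a compact set. For $\zeta\sim\mathcal N(0,1)$, put $\chi_t(x)=\mathbb E\chi(x+\sqrt{1-t}\,\zeta)$. For $g\in\mathbb R^{n\times n}$, define
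$$G=\chi_t(g)/\sqrt n,\qquad S=\chi_t'(g),\qquad y(t,g,z)=(\theta,z,Gz,G^\top z),$$
where $\chi_t$ and $\chi_t'$ act entrywise. If $g_t$ is a Brownian motion, then $G_t$ is a martingale started at zero.

**Profiles.** The possible joint covariances of the increments of $(g,z)$ form the compact convex set
$$\mathcal K=\{K\succeq0:\ K_{gg}=I,\ K_{zz}\preceq\eta^{-2}I\}.$$
Write $\dot G=(S\odot\dot g)/\sqrt n$, where $\odot$ is the entrywise product. The Jacobian of $y(t,\cdot,\cdot)$ is
$$\mathcal J(\dot g,\dot z)=\big(0,\ \dot z,\ G\dot z+\dot Gz,\ G^\top\dot z+\dot G^\top z\big).$$
For $(\dot g,\dot z)\sim\mathcal N(0,K)$, the diffusion and drift of row $i$ are
$$a_i=\operatorname{Cov}\big(\mathcal J(\dot g,\dot z)_i\big),\qquad b_i=\mathbb E\big(0,0,\dot G\dot z,\dot G^\top\dot z\big)_i .$$
We call $P(t,g,z,K)=(a_i,b_i)_{i\le n}$ the *profile*. It is linear in $K$.

The next lemma says that a profile available for one typical matrix is available for another, in any order of the rows.

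**Lemma 4.2 (transfer).** *Let $g$ and $g'$ each have i.i.d. $\mathcal N(0,t)$ entries, with $t\le1$. For a constant $C=C(k,\chi,\eta)$,*
$$\mathbb E\sup_{z\in\mathcal Z,\ \pi,\ K\in\mathcal K}\ \min_{K'\in\mathcal K}\ \big[P(t,g',\pi z,K')-\pi P(t,g,z,K)\big]_1\le C\sqrt{\log n/n},$$
*where $\pi$ ranges over permutations of the rows.*

**Templates.** The algorithm guesses the profiles from a finite family of lists $(\tilde z,\tilde x,\tilde P)$, with $\tilde z\in\mathcal Z$ and $\tilde x_i\in\mathbb R^{4k}$. We call these lists *templates*. For any $\varsigma>0$, Appendix A gives a family whose size does not depend on $n$ and which has the following property:
$$\text{each list }v=(z,x,P),\ z\in\mathcal Z,\text{ has a permutation within }[\cdot]_1\text{-distance }\varsigma(1+[v]_2^2)\text{ of a template.}\tag{4.1}$$
Rows are matched using the cost $c(u)=|u|^2/(1+\sigma^2|u|^2)$.

---

**Algorithm 1** (Profile tracking for problem (2.1))

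**Parameters:** $\chi$ and $\eta,\sigma,\Delta\in(0,1]$, with $1/\Delta$ an integer. Set $\varsigma=\Delta^4$.

**Initialize.** Sample a standard Gaussian matrix $g_1$ conditioned on $\chi^0(g_1)=\sqrt nX$. Sample a Brownian bridge $g_t$ from $0$ to $g_1$, and independent shifts $\xi_i\sim\mathcal N(0,\sigma^2I_{4k})$.

**Repeat** for every sequence of $1+1/\Delta$ templates:

1. Permute the first template so that the label block of $\tilde x$ is closest to $\theta$ in $[\cdot]_1$. Set $z_0=\tilde z$.
2. For $t=0,\Delta,\dots,1-\Delta$, take the next template and do the following.
   - (a) Permute it to minimize $\sum_ic\big(y_i(t,g_t,z_t)+\xi_i-\tilde x_i\big)$.
   - (b) Find $K\in\mathcal K$ that minimizes $[P(t,g_t,\tilde z,K)-\tilde P]_1$ up to $\varsigma$.
   - (c) With a fresh standard Gaussian vector $w$, set
   $$z_{t+\Delta}=z_t+K_{zg}(g_{t+\Delta}-g_t)+\sqrt\Delta\,(K_{zz}-K_{zg}K_{gz})^{1/2}w .$$
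3. Store the projection of $z_1$ onto $\mathcal Z$.

**Return** the stored point with the smallest residual.

---

Steps 1 and 2(a) are assignment problems, and step 2(b) is a semidefinite program of polynomial size. The number of template sequences does not depend on $n$, which gives the running time. Correctness is proved in Appendix B.2.

The stored points do not depend on $\Phi$, $\Psi$ or $A_0$. Thus one list of constant size contains an approximate solution of any given problem in the class, with probability at least $1-\varepsilon$.

### 4.1 Lower bounds

Algorithm 1 reads the matrix $X$. Evaluations of $F$ alone, as used by extragradient-type schemes, cannot give a dimension-free guarantee.

**Theorem 4.3.** *Let $k=1$, let $A_0$ be the normal cone of $[-1,1]$, let $\nu=\mathcal N(0,1)$, and let $Fz=\mathbf 1+Xz$. There is $c_*>0$ such that the following holds for large $n$. Suppose a randomized method accesses $X$ only through at most $c_*n$ evaluations of $F$ and returns $z\in\mathcal Z$. Then $\operatorname{res}(z)\ge c_*$ with probability at least $1-e^{-c_*n}$.*

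The guarantees of Pethick et al. (2022) and Alacaoglu et al. (2024) use a dimension-free number of evaluations for each fixed $\rho$ in their range. They therefore do not apply to this game, whereas Theorem 4.1 does.

## 5 Constructing examples

**Example 3 (Forsaken in high dimension).** Let $\psi(s)=\frac14s^2-\frac12s^4+\frac16s^6$ and $\beta\in\mathbb R$. On $[-\frac32,\frac32]^n\times[-\frac32,\frac32]^n$, consider
$$\min_u\max_w\ \beta\langle u,Xw\rangle+\sum_i\big(\psi(u_i)-0.45\,u_i-\psi(w_i)\big).$$
This is the Forsaken game with its scalar coupling replaced by a random matrix. Take $z_i=\frac23(u_i,w_i)$, and extend $\psi'$ by constants outside the box. Assumption I then holds, so Theorem 4.1 applies for every $\beta$. The same is true for any other smooth $\psi$.

**Corollary 5.1.** *Fix $\ell$, $\psi$, $\nu$ and $\varepsilon>0$ in Example 1, and let $\Pi$ be the projection onto the box. For large $n$, a polynomial-time algorithm returns a feasible $Z$ such that, with probability at least $1-\varepsilon$,*
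$$\big|Z-\Pi\big(Z-(\nabla_U\varphi,-\nabla_W\varphi)\big)\big|\le\varepsilon\sqrt n .$$

**Example 4 (shallow GANs).** Consider a spiked model in the style of Wang et al. (2019). Let $x_j$ be the rows of $X_0$, and let $c_j$ be bounded latent codes. A real sample is $x_j+\Theta c_j/n$, and a generated sample is $x_j+Uc_j/n$. The discriminator is $x\mapsto f(W^\top x)$, where $f$ has a bounded Lipschitz gradient.

The empirical logistic GAN objective has the form (2.2), with one more label marking each sample as real or generated. Corollary 5.1 applies at every ratio of samples to features. Here $\Theta$ and the latent codes are part of the input.

## 6 Conclusion

We have shown that nonconvex-nonconcave minimax problems and games of bounded width are tractable on random data at every fixed accuracy, whatever the loss. Topology supplies a martingale that ends at a solution, and concentration lets an efficient algorithm imitate it.

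Several questions remain open. One is to find a first order implementation with polynomial dependence on $1/\varepsilon$. Others are to compute exact solutions, and to treat planted signals that are hidden from the algorithm.

## A Preliminary definitions

We write $\mu(x)$ for the empirical measure of a list $x$, and $W_1$ for the Wasserstein distance. We write $W_c$ for the optimal transport cost with cost $c(x-x')$. Between two lists of length $n$, it is attained by a permutation. For an absolute constant $C$,
$$|\nabla c|\le C/\sigma,\qquad\|\nabla^2c\|\le C,\qquad|u|^2\le c(u)+\sigma^2|u|^4.\tag{A.1}$$
In particular, $W_c$ is $C/\sigma$-Lipschitz in each argument with respect to $W_1$.

We use Gaussian concentration, the Gaussian Poincaré inequality and the following facts.

- Let $Y$ be an $n\times n$ matrix with i.i.d. centered entries of variance $s^2$ and finite fourth moment. Then $\|Y\|/\sqrt n\to2s$ in probability (Yin et al., 1988). If the entries are bounded by $1$, then $\mathbb E\|Y\|^2\le Cn$.
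- For $a,a'\succeq0$, the quantity $|a^{1/2}-a'^{1/2}|^2$ is at most the nuclear norm of $a-a'$ (Powers & Størmer, 1970).

**Construction of the templates.** Take a finite grid in the product of $[-1,1]^k$ and a ball of radius $R$. Split the rows into $r$ consecutive blocks of nearly equal size. The templates are the grid-valued lists that are constant on each block.

Rounding $v_i$ to the grid costs at most the mesh plus $|v_i|^2/R$. After sorting the rounded rows, the number of nonconstant blocks is at most the size of the grid. Choosing $R$, then the mesh, then $r$ gives (4.1).

**Lemma A.1.** *Let $\mu_n,\mu_n'$ be random probability measures on a fixed Euclidean space, with bounded expected second moments. Suppose that each $1$-Lipschitz $f$ satisfies $|\int f\,d(\mu_n-\mu_n')|\le E_n+E_n^f$, where $E_n^f\ge0$ and $\mathbb EE_n^f\to0$. Then $\mathbb EW_1(\mu_n,\mu_n')\le\mathbb EE_n+o(1)$.*

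*Proof.* By Arzelà–Ascoli, the $1$-Lipschitz functions vanishing at $0$ have a finite $1/R$-net in the uniform norm on the ball of radius $R$. Outside that ball, two such functions differ by at most $2|x|^2/R$. Apply Kantorovich duality, let $n\to\infty$, and then let $R\to\infty$. ∎

**Lemma A.2.** *Let $U\subset\mathbb R^N$ be compact. Let $H(u)$ be a symmetric matrix of size at least $N+2$ and $w(u)$ a vector, both Lipschitz in $u\in U$. Let $\lambda(u)$ be the $(N+2)$-th largest eigenvalue of $H(u)$. For each $\delta>0$ there is a Lipschitz unit vector field $e$ on $U$ with*
$$\langle e,He\rangle\ge\lambda-\delta,\qquad|\langle w,e\rangle|\le\delta .$$

*Proof.* We first show a genericity statement. Let $R(u)$ and $q(u)$ be Lipschitz, with $\operatorname{rank}R(u)\ge N+1$ on $U$. Then for almost every $\zeta$, the vector $R(u)(q(u)+\zeta)$ vanishes nowhere on $U$.

To see this, cover $U$ by $O(r^{-N})$ balls of radius $r$ centered in $U$. If $\zeta$ lies in a fixed ball and the vector vanishes somewhere, then it has norm $O(r)$ at one of the centers. The $(N+1)$-th singular value of $R$ is bounded below, so each center accounts for a set of $\zeta$ of measure $O(r^{N+1})$. Let $r\to0$.

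Now let $R$ be the positive part of $H-(\lambda-\delta)I$. It is Lipschitz and has rank at least $N+2$. Every unit vector $e$ in its range satisfies $\langle e,He\rangle\ge\lambda-\delta$.

Choose $|\zeta|\le\delta$ such that $p=R(w+\zeta)$ never vanishes. The matrix $R'=R(I-pp^\top/|p|^2)$ is Lipschitz and has rank at least $N+1$. Choose $\zeta'$ such that $R'\zeta'$ never vanishes, and put $e=R'\zeta'/|R'\zeta'|$. Then $e$ lies in the range of $R$ and is orthogonal to $w+\zeta$. ∎

## B Proofs and further results

### B.1 Proofs of Section 3

**Proof of Theorem 3.1.** Rescaling $z$ by $\eta$ reduces the claim to $\eta=1$. The set $\Gamma=\{(g,z):z=\mathcal T(g,z)\}$ is closed, and it is nonempty by Brouwer's theorem.

*Step 1: a value function.* Fix $\kappa\in(0,1]$, and fix $\delta$ with $1/\delta$ an integer. For $t\in\{0,\delta,\dots,1\}$, define
$$V_1=\operatorname{dist}(\cdot,\Gamma),\qquad V_t(p)=\min_\Pi\mathbb E\,V_{t+\delta}(p+\sqrt\delta\,\Pi\zeta).$$
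Here $\zeta$ is standard Gaussian in $\mathbb R^{M+N}$, and $\Pi$ ranges over orthogonal projections of rank $M-1$. Each $V_t$ is $1$-Lipschitz. Jensen's inequality gives $V_t(g,z)\ge\operatorname{dist}(z,\mathcal C)$.

Let $v_t$ be the convolution of $V_t$ with a smooth probability density supported in the ball of radius $\kappa$. Then $|v_t-V_t|\le\kappa$. Below, $B$ denotes constants that depend only on $\kappa,M,N$. The first three derivatives of $v_t$ are bounded by $B$.

For each fixed $\Pi$, convolution preserves the inequality $V_t(p)\le\mathbb EV_{t+\delta}(p+\sqrt\delta\Pi\zeta)$. Apply the smoothed inequality with $\Pi$ projecting onto the $M-1$ lowest eigenvectors of $\nabla^2v_{t+\delta}(p)$. Taylor's formula gives
$$v_t(p)\le v_{t+\delta}(p)+\tfrac{\delta}{2}(M-1)\lambda_t(p)+B\delta^{3/2}.\tag{B.1}$$
Here $\lambda_t(p)$ is the $(M-1)$-th smallest eigenvalue of $\nabla^2v_{t+\delta}(p)$, which is also the $(N+2)$-th largest.

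*Step 2: a deformation.* Let $U$ be the closed ball of radius $R+1$ in $\mathbb R^N$, and put $s(u)=\min\{1,R+1-|u|\}$. Define Lipschitz maps on $U$ by
$$\gamma_0(u)=(0,u),\qquad\gamma_{t+\delta}=\gamma_t+s\sqrt{(M-1)\delta}\;e_t .$$
The field $e_t$ comes from Lemma A.2 with $H=\nabla^2v_{t+\delta}(\gamma_t)$ and $w=\nabla v_{t+\delta}(\gamma_t)$. Taylor's formula and (B.1) yield
$$\begin{aligned}v_{t+\delta}(\gamma_{t+\delta})&\ge v_{t+\delta}(\gamma_t)+\tfrac\delta2(M-1)s^2\lambda_t(\gamma_t)-B\delta^{3/2}\\&\ge v_t(\gamma_t)-B\delta(1-s^2)-B\delta^{3/2}.\end{aligned}$$
Summing over $t$ gives
$$v_0(0,u)\le v_1(\gamma_1(u))+B(1-s(u)^2)+B\sqrt\delta.\tag{B.2}$$

Write $\gamma_1=(\gamma^g,\gamma^z)$. On $\partial U$ we have $\gamma^z(u)=u$. For large $R$, the continuous field $\gamma^z-\mathcal T\circ\gamma_1$ therefore points outward on $\partial U$. By Brouwer's theorem it has a zero $u^*$. Then $\gamma_1(u^*)\in\Gamma$, and (B.2) gives
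$$\operatorname{dist}(u^*,\mathcal C)\le V_0(0,u^*)\le2\kappa+B(1-s(u^*)^2)+B\sqrt\delta .$$
The constant $B$ does not depend on $R$. For large $R$, this bound forces $|u^*|\le R$ and hence $s(u^*)=1$. For small $\delta$ we conclude that $V_0(0,u^*)\le3\kappa$.

*Step 3: the martingale.* Let $(g,w)$ be a standard Brownian motion in $\mathbb R^M\times\mathbb R^N$. On each time step, let $\Pi_t$ be a measurably chosen minimizer at the state reached at the start of the step. Define
$$d(\tilde g,z)=\Pi_t\,d(g,w),\qquad(\tilde g_0,z_0)=(0,u^*).$$
Then $\mathbb E\operatorname{dist}((\tilde g_1,z_1),\Gamma)\le3\kappa$ and $d\langle z\rangle_t\preceq I\,dt$. Since $I-\Pi_t$ is a projection and $\operatorname{tr}\Pi_t=M-1$,
$$\mathbb E|g_1-\tilde g_1|^2=\mathbb E\!\int_0^1\!\big(M-\operatorname{tr}(\Pi_t)_{gg}\big)dt=1+\mathbb E\!\int_0^1\!\operatorname{tr}(\Pi_t)_{zz}\,dt=1+\mathbb E|z_1-z_0|^2.\tag{B.3}$$

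*Step 4: the limit.* Let $\kappa\to0$. The martingales $(g,\tilde g,z)$ have bounded starting points and uniformly Lipschitz quadratic variation. Their laws are therefore tight on the space of continuous paths, and all their moments are uniformly bounded.

A subsequential limit is a continuous martingale with a deterministic starting point. In the limit, $g_tg_t^\top-tI$ remains a martingale, so $g$ is a Brownian motion for the joint filtration. For each unit vector $e$, the process $\langle e,z_t\rangle^2-t$ remains a supermartingale. This proves claim 1.

We also have $(\tilde g_1,z_1)\in\Gamma$ almost surely, which is claim 2 with $\tilde g=\tilde g_1$. Each $z_t$ is a conditional expectation of $z_1\in\mathcal C$, so $z_t\in\mathcal C$. Finally, (B.3) passes to the limit and gives claim 3. ∎

### B.2 Proofs of Section 4

In this subsection $C$ depends only on $k,L,\chi,\eta$, and $C_\sigma$ may also depend on $\sigma$. The term $o(1)$ refers to $n\to\infty$ with all parameters fixed. It is uniform over the problem.

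Call $(g_t,z_t)$ *admissible* if $g$ is a standard Brownian motion, $z$ is a continuous martingale with $z_0\in\mathcal Z$, and their joint quadratic variation has density $K_t\in\mathcal K$. Write $y_t=y(t,g_t,z_t)$. Since $dG_t=(S_t\odot dg_t)/\sqrt n$, Itô's formula gives
$$dy_t=\mathcal J_t\,d(g_t,z_t)+b_t\,dt.\tag{B.4}$$

**Lemma B.1.**

1. *We have $\|\mathcal J\|\le C(1+\|G\|+[z]_2)$ and $[b]_2\le C$. If $z\in\mathcal Z$, then $\max_i|a_i|\le C$.*
2. *For $z,z'\in\mathcal Z$,*
$$[P(t,g,z,K)-P(t',g',z',K)]_1\le C\big(|t-t'|+|g-g'|/n+[z-z']_2\big).$$
3. *Along an admissible process, $\mathbb E|z_{t,i}|^4\le C$ and $\mathbb E\|\mathcal J_t\|^2\le C$. Moreover,*
$$\mathbb E[y_s-y_t]_2^2\le C|s-t|,\qquad\mathbb E|\mathcal J_s-\mathcal J_t|^2\le Cn|s-t| .$$

*Proof.* Every $K\in\mathcal K$ satisfies $\|K\|\le C$ and $|K_{gz}|^2\le\operatorname{tr}K_{zz}\le Cn$. The entries of $S$ and $\sqrt nG$ are bounded Lipschitz functions of $(t,g_{il})$. This gives the bound on $\|\mathcal J\|$. It also shows that the block of $\mathcal J$ for row $i$ has Frobenius norm at most $C(1+[z]_2)$, which bounds $a_i$.

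The third block of $b_i$ is $n^{-1/2}\sum_lS_{il}\operatorname{Cov}(\dot g_{il},\dot z_l)$, and the fourth is analogous. Distinct pairs $(i,l)$ involve distinct entries of $K_{gz}$. Cauchy–Schwarz therefore gives $[b]_2\le C$ and $[b-b']_1\le C|S-S'|/n$.

For arbitrary $z,z'$, the definition of $\mathcal J$ gives
$$|\mathcal J-\mathcal J'|^2\le C\Big(|G-G'|^2+|z-z'|^2+\tfrac1n\textstyle\sum_{i,l}(S_{il}-S'_{il})^2(|z_i|^2+|z_l|^2)\Big).\tag{B.5}$$
On $\mathcal Z$ we have
$$\textstyle\sum_i|a_i-a_i'|\le C(|\mathcal J|+|\mathcal J'|)\,|\mathcal J-\mathcal J'|\le C\sqrt n\,|\mathcal J-\mathcal J'|.$$
This proves claim 2. Claim 3 follows from the Burkholder–Davis–Gundy inequality, the bound $\mathbb E\|G_t\|^2\le C$, and equations (B.4) and (B.5). ∎

**Proof of Lemma 4.2.** For a list $q$ with $\max_i|q_i|\le1$, let
$$h(g,z,q)=\max_{K\in\mathcal K}\tfrac1n\textstyle\sum_i\langle q_i,P_i(t,g,z,K)\rangle,\qquad\bar h(z,q)=\mathbb Eh(g,z,q).$$
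By Lemma B.1, $h$ is $C/n$-Lipschitz in $g$. Hence $\mathbb P(|h-\bar h|>s)\le2e^{-n^2s^2/C}$.

The function $h$ is also $C$-Lipschitz in $(z,q)$ for the maximum norm. These variables have a $1/n$-net of size $n^{Cn}$, so a union bound gives
$$\mathbb E\sup_{z,q}|h-\bar h|\le C\sqrt{\log n/n}.$$

Permuting the rows and columns of $g$ simultaneously preserves its law, and $\mathcal K$ is invariant under relabeling. Thus $\bar h(\pi z,\pi q)=\bar h(z,q)$. By the minimax theorem, the minimum in the lemma equals
$$\max_q\Big\{\tfrac1n\textstyle\sum_i\langle q_i,P_i(t,g,z,K)\rangle-h(g',\pi z,\pi q)\Big\}.$$
This is at most $\max_q\{h(g,z,q)-h(g',\pi z,\pi q)\}$. Applying the uniform bound to $g$ and to $g'$ completes the proof. ∎

For a list $x$ and a profile $P$, define the measure
$$\mathcal E(x,P)=\tfrac1n\textstyle\sum_i\mathcal N(x_i+\Delta b_i,\Delta a_i).$$
The next lemma shows that this Euler step is accurate after smoothing, however irregular the control is.

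**Lemma B.2.** *Let $(g,z)$ be admissible with $z_t\in\mathcal Z$ for all $t$. Let $x_t=y_t+\xi$, where the $\xi_i\sim\mathcal N(0,\sigma^2I)$ are i.i.d. and independent of the process. Put $\bar K_t=\Delta^{-1}\int_t^{t+\Delta}K_s\,ds$ and $P_t=P(t,g_t,z_t,\bar K_t)$. Then*
$$\mathbb EW_1\big(\mu(x_{t+\Delta}),\mathcal E(x_t,P_t)\big)\le C_\sigma\Delta^{3/2}+o(1).$$

*Proof.* Let $f$ be $1$-Lipschitz, and let $\phi=f*\mathcal N(0,\sigma^2I)$. The first three derivatives of $\phi$ are bounded by $C_\sigma$.

Given the process, the integral of $f$ against either measure is an average of $n$ independent variables of bounded variance. Up to errors of mean size $O(n^{-1/2})$, the two integrals therefore equal $\int\phi\,d\mu(y_{t+\Delta})$ and $\int\phi\,d\mathcal E(y_t,P_t)$.

Put
$$\mathcal L(y,P)=\tfrac1n\textstyle\sum_i\big(\langle b_i,\nabla\phi(y_i)\rangle+\tfrac12\langle a_i,\nabla^2\phi(y_i)\rangle\big).$$
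Since $[P]_2\le C$,
$$|\mathcal L(y,P)-\mathcal L(y',P')|\le C_\sigma\big([y-y']_2+[P-P']_1\big).\tag{B.6}$$
By Itô's formula,
$$\int\phi\,d\mu(y_{t+\Delta})=\int\phi\,d\mu(y_t)+\int_t^{t+\Delta}\mathcal L\big(y_s,P(s,g_s,z_s,K_s)\big)ds+\mathcal M .$$
The martingale term satisfies $\mathbb E\mathcal M^2\le\frac Cn\int_t^{t+\Delta}\mathbb E\|\mathcal J_s\|^2ds=O(1/n)$.

Replace $(s,g_s,z_s,y_s)$ in the integrand by their values at time $t$. By linearity in $K$, the integral becomes $\Delta\mathcal L(y_t,P_t)$. By (B.6) and Lemma B.1, the error is bounded by a variable that does not depend on $f$ and has mean at most $C_\sigma\Delta^{3/2}$.

Apply the same computation, in expectation, to Brownian motions with the constant coefficients $P_t$. It gives
$$\Big|\int\phi\,d\mathcal E(y_t,P_t)-\int\phi\,d\mu(y_t)-\Delta\mathcal L(y_t,P_t)\Big|\le C_\sigma\Delta^{3/2}.$$
Lemma A.1 completes the proof. ∎

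**Proof of Theorem 4.1.**

*Step 1: a reference process.* For a list $y$ whose second block is $z$, define
$$\mathcal R(y)=[z-J_A(z-f)]_1,\qquad f_i=\Phi\big(y_i,\tfrac1n\textstyle\sum_j\Psi(y_j)\big).$$
This function is permutation invariant. It is Lipschitz for $[\cdot]_1$, with a constant depending only on $k$ and $L$.

Let $F_g$ be the operator $F$ with $X$ replaced by $\chi(g)/\sqrt n$. Apply Theorem 3.1 to $\mathcal T(g,z)=J_A(z-F_gz)$ and $\mathcal C=\mathcal Z$, for which $D^2=4nk$. We obtain an admissible process $(g,z)$ with $z_t\in\mathcal Z$ and $\mathcal R(y(1,\tilde g,z_1))=0$. Since $\|\chi(g_1)-\chi(\tilde g)\|\le\operatorname{Lip}(\chi)\,|g_1-\tilde g|$,
$$\mathbb E\mathcal R(y_1)\le C_0\eta+o(1),\tag{B.7}$$
where $C_0$ depends only on $k,L,\chi$.

Define $x_t$ and $P_t$ as in Lemma B.2. Take all these objects independent of the data and of the algorithm's randomness.

By (4.1), choose a template for $(z_0,y_0,0)$, followed by one for $(z_t,x_t,P_t)$ at each grid time $t<1$. Let $\varsigma_t$ be the error bound in (4.1) at time $t$. Lemma B.1 gives $\mathbb E\varsigma_t\le C\Delta^4$.

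The algorithm tries this sequence of templates, so it suffices to analyze that pass. We mark its variables with primes. Its bridge $g'$ is a standard Brownian motion. The covariance chosen at time $t$ depends only on the past and on the reference objects. Interpolating step 2(c) in continuous time therefore gives an admissible process $(g',z')$. Let $\mathbb E_t$ denote conditioning on its past and on all reference objects.

We will control
$$D_t=W_c\big(\mu(x_t),\mu(x_t')\big),\qquad x_t'=y_t'+\xi' .$$
After step 1 of the algorithm, $y_0'$ is within $[\cdot]_1$-distance $C\varsigma$ of a permutation of $y_0$. Hence $\mathbb ED_0\le C\sigma^2+C_\sigma\Delta^4$.

Apply the last inequality of (A.1) to the $z$-blocks, and use the bounded fourth moments. Since $c$ increases with the norm, every random permutation $\pi$ satisfies
$$\mathbb E[z_t'-\pi z_t]_2^2\le C\,\mathbb E\,\tfrac1n\textstyle\sum_ic\big(x'_{t,i}-(\pi x_t)_i\big)+C\sigma^2.\tag{B.8}$$

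*Step 2: the algorithm finds the reference profile.* Fix a grid time $t<1$. After step 2(a), the template is within $\varsigma_t$ of $\pi(z_t,x_t,P_t)$ for some permutation $\pi$. Optimality of the assignment gives
$$\tfrac1n\textstyle\sum_ic\big(x'_{t,i}-(\pi x_t)_i\big)\le D_t+C_\sigma\varsigma_t.\tag{B.9}$$
Both $\tilde z$ and $\pi z_t$ lie in $\mathcal Z$, so $[\tilde z-\pi z_t]_2^2\le C\varsigma_t$. Together with (B.8), this yields
$$\mathbb E[z_t'-\tilde z]_2^2\le C(\mathbb ED_t+\sigma^2)+C_\sigma\Delta^4.\tag{B.10}$$

Let $\hat P=(\hat a,\hat b)=P(t,g_t',\tilde z,K)$ be the profile found in step 2(b). Lemma 4.2 provides a covariance that nearly realizes $\pi P_t$ at $(g_t',\pi z_t)$. The lemma is uniform, so the dependence of $z_t$, $\bar K_t$ and $\pi$ on the two matrices is harmless. By Lemma B.1(2), replacing $\pi z_t$ with $\tilde z$ costs at most $C\sqrt{\varsigma_t}$. Near-optimality of $K$ then gives
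$$\mathbb E[\hat P-\pi P_t]_1\le C\Delta^2+o(1).\tag{B.11}$$

*Step 3: coupling the increments.* Let $\hat{\mathcal J}$ be the Jacobian at $(t,g_t',\tilde z)$, and let $p=(g',z')$. By (B.4), the increment $I'=x'_{t+\Delta}-x_t'$ equals
$$I'=\hat{\mathcal J}(p_{t+\Delta}-p_t)+\Delta\hat b+E_1+E_2+E_3,$$
where
$$E_1=(\mathcal J_t'-\hat{\mathcal J})(p_{t+\Delta}-p_t),\quad E_2=\int_t^{t+\Delta}(\mathcal J_s'-\mathcal J_t')\,dp_s,\quad E_3=\int_t^{t+\Delta}(b_s'-\hat b)\,ds .$$
The terms $E_1$ and $E_2$ are conditionally centered. The drift $b$ does not depend on $z$, so Lemma B.1 and (B.5) give
$$\mathbb E_t[E_1]_2^2\le C\Delta[z_t'-\tilde z]_2^2,\qquad\mathbb E[E_2]_2^2+\mathbb E[E_3]_2^2\le C\Delta^2,\qquad\mathbb E[E_3]_1\le C\Delta^{3/2}.$$

Enlarging the probability space if needed, write row $i$ of $\hat{\mathcal J}(p_{t+\Delta}-p_t)$ as $\sqrt\Delta\,\hat a_i^{1/2}\zeta_i$. Each $\zeta_i$ is conditionally standard Gaussian, and we need no independence across rows. With $(a_i,b_i)=(\pi P_t)_i$, put $I_i=\Delta b_i+\sqrt\Delta\,a_i^{1/2}\zeta_i$.

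For a uniformly random index $i$, the pair $\big((\pi x_t)_i+I_i,\ x'_{t,i}+I_i'\big)$ couples $\mathcal E(x_t,P_t)$ with $\bar\mu:=\mathbb E_t\,\mu(x'_{t+\Delta})$. A second order expansion of $c$, together with (A.1) and (B.9), gives
$$W_c\big(\mathcal E(x_t,P_t),\bar\mu\big)\le D_t+C_\sigma\varsigma_t+C_\sigma[\mathbb E_t(I-I')]_1+C\,\mathbb E_t[I-I']_2^2 .$$
The last two terms satisfy
$$\begin{aligned}[\mathbb E_t(I-I')]_1&\le\Delta[\hat P-\pi P_t]_1+\mathbb E_t[E_3]_1,\\ \mathbb E_t[I-I']_2^2&\le C\Delta[\hat P-\pi P_t]_1+C\Delta^2+C\textstyle\sum_{j=1}^3\mathbb E_t[E_j]_2^2 .\end{aligned}$$
The second line uses the Powers–Størmer inequality. Taking expectations and using (B.10) and (B.11), we obtain
$$\mathbb EW_c\big(\mathcal E(x_t,P_t),\bar\mu\big)\le(1+C\Delta)\mathbb ED_t+C\Delta\sigma^2+C_\sigma\Delta^{3/2}+o(1).\tag{B.12}$$

For $1$-Lipschitz $f$, the integral $\int f\,d\mu(x'_{t+\Delta})$ is a function of the standard Gaussian variables used in this step. Its gradient has norm at most $C\|\mathcal J'_{t+\Delta}\|/\sqrt n$. The Poincaré inequality and Lemma A.1 give $\mathbb EW_1(\mu(x'_{t+\Delta}),\bar\mu)=o(1)$.

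Combining this with Lemma B.2 shows that $\mathbb ED_{t+\Delta}$ also satisfies the bound (B.12). The constant $C$ does not depend on $\sigma$, so Gronwall's lemma yields
$$\mathbb ED_1\le C\sigma^2+C_\sigma\sqrt\Delta+o(1).\tag{B.13}$$

*Step 4: the residual.* Let $\pi$ attain $D_1$. Since $|u|=\sqrt{c(u)(1+\sigma^2|u|^2)}$, Cauchy–Schwarz gives
$$\mathbb E[y_1'-\pi y_1]_1\le C\big(\sqrt{\mathbb ED_1}+\sigma\big).$$
Let $\hat z$ be the projection of $z_1'$ onto $\mathcal Z$. Then $[\hat z-z_1']_2\le[z_1'-\pi z_1]_2$, which is controlled by (B.8). Using $\mathbb E\|G_1'\|^2\le C$, (B.7) and (B.13), we conclude that
$$\mathbb E\mathcal R\big(y(1,g_1',\hat z)\big)\le C_0\eta+C\sigma+C_\sigma\Delta^{1/4}+o(1).$$

Differences of points in $\mathcal Z$ satisfy $[\cdot]_2^2\le2\sqrt k\,[\cdot]_1$. Hence, for a constant $C_1$ depending only on $k$ and $L$,
$$\operatorname{res}(\hat z)\le\big(2\sqrt k\,\mathcal R(y(1,g_1',\hat z))\big)^{1/2}+C_1\|X-G_1'\| .$$
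The norm $\|X-G_1'\|$ converges in probability to twice the Gaussian $L^2$ distance between $\chi^0$ and $\chi$. Choose $\chi$ first, then $\eta$, then $\sigma$, then $\Delta$, and finally $n_0$. Markov's inequality completes the proof. ∎

### B.3 Proofs of Section 4.1

**Proof of Theorem 4.3.** Condition on the method's internal randomness, and count its output as one more query. Orthogonalize the queries to obtain $v_1,\dots,v_q$ with $[v_j]_2=1$, padding so that $q=\lfloor c_*n\rfloor+1$. By Gaussian conditioning, the vectors $g_j=Xv_j$ are i.i.d. $\mathcal N(0,I_n)$. Each $v_j$ is a function of $g_1,\dots,g_{j-1}$.

The output is $z(\alpha)=\sum_j\alpha_jv_j$ for some $|\alpha|\le1$. Outside an event of exponentially small probability, $\|X\|\le3$. The map $\alpha\mapsto\operatorname{res}(z(\alpha))$ is then $5$-Lipschitz. It equals $1$ at zero, so it is at least $1/2$ when $|\alpha|\le1/10$.

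Fix $\alpha$ with $1/10\le|\alpha|\le1$, and fix a small constant $\tau\le1/200$. Let $s$ be the largest index with $\tau_s:=\sum_{j\ge s}\alpha_j^2\ge\tau$. The vector $u=\sum_{j\le s}\alpha_jv_j$ is determined by $g_1,\dots,g_{s-1}$, and $[z-u]_2^2<\tau$. Given these variables,
$$Fz=m+\sqrt{\tau_s}\,\zeta,\qquad m=\mathbf 1+\textstyle\sum_{j<s}\alpha_jg_j,\qquad\zeta\sim\mathcal N(0,I_n).$$

Let $p(m_i)=\min_\pm\mathbb P(\pm(Fz)_i\ge\sqrt\tau\mid m_i)$. We claim that $\mathbb Ep(m_i)\ge c_0\sqrt\tau$ for an absolute constant $c_0>0$.

- If $\tau_s\ge1/200$, then $|m_i|\le2$ with probability at least $1/2$. On that event $p(m_i)$ is bounded below by an absolute constant.
- Otherwise $m_i$ has variance in $[1/200,1]$. Then $|m_i|\le\sqrt\tau$ with probability at least a constant times $\sqrt\tau$. On that event $p(m_i)\ge\mathbb P(\zeta_1\ge2)$.

Let $\epsilon_i\in\{\pm1\}$ be the sign of $u_i$. Apply Hoeffding's inequality first to the i.i.d. variables $p(m_i)$, and then conditionally to $\zeta$. Except with exponentially small probability, at least $c_0\sqrt\tau\,n/2$ indices satisfy $\epsilon_i(Fz)_i\ge\sqrt\tau$.

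At most $4\tau n$ of these indices have $|z_i-u_i|>1/2$. At each of the others, $\epsilon_iz_i\ge-1/2$, so that coordinate of the residual has size at least $\sqrt\tau$. Choose $\tau$ with $4\tau\le c_0\sqrt\tau/4$. Then
$$\operatorname{res}(z(\alpha))^2\ge c_1^2:=c_0\tau^{3/2}/4 .$$

A $c_1/10$-net of the vectors $\alpha$ has size $e^{O(q)}$. For small $c_*$, a union bound completes the proof. ∎

## C Examples

**Proof of Corollary 5.1.** Complete $X_0$ with fresh samples to an $n\times n$ matrix $X$, placing $X_0$ in the last $m$ rows and the first $d$ columns. Index the samples by $d+1,\dots,n$. The label of row $i$ records $e_i=\mathbf 1_{\{i\le d\}}$, together with $\Theta_i$ or $c_i$.

Let $\beta>0$ bound $|\nabla\ell|$. Row $i$ holds the variable $z_i=(Z_i,V_i,Q_i)$, where $Z_i,V_i\in[-1,1]^r$ and $Q_i\in[-1,1]^{2r\times2r}$. Let $A_0$ be the normal cone of this cube. Write $\ell_i$ for $\ell$ evaluated at $(c_i,(XZ)_i,Q_i)$, and put $\Lambda=\frac1n\sum_j(1-e_j)\nabla_3\ell_j$. Define
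$$\begin{aligned}F_i^Q&=Q_i-\tfrac1n\textstyle\sum_je_j\bar Z_j\bar Z_j^\top,\\ F_i^V&=V_i-\beta^{-1}(1-e_i)\nabla_2\ell_i,\\ F_i^Z&=(1-e_i)Z_i+e_i\Sigma\big\{\beta(X^\top V)_i+E(\Lambda+\Lambda^\top)\bar Z_i+E\nabla\psi(\bar Z_i)\big\}.\end{aligned}$$
Here $E$ keeps the last $r$ coordinates, and $\Sigma$ changes the sign of the maximizing coordinates. Clip the labels, the variables and the averages to their bounded ranges. This does not change $F$ on $\mathcal Z$, and it makes Assumption I hold.

For a component of the form $v-f$ with $f$ in the cube, the residual is exactly $v-f$. Thus $\operatorname{res}(z)\le\varepsilon'$ implies that $F^Q$, $F^V$ and $((1-e_i)Z_i)_i$ all have $[\cdot]_2$-norm at most $\varepsilon'$.

Substitute these relations into the braces. On the first $d$ rows, the braces then equal $\nabla_Z\varphi$ up to an error of $[\cdot]_2$-norm at most $C(1+\|X\|)^2\varepsilon'$. The norm $\|X\|$ is bounded with probability tending to one, and $\Pi$ is nonexpansive. Theorem 4.1 with a small $\varepsilon'$ completes the proof. ∎
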